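# A SHORT PROOF THAT ADJUSTED DUAL ITERATES AVOID A CRITICAL MULTIPLIER UNDER DIRECTIONAL SECOND-ORDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Izmailov, and Scheck proposed a Lagrange multiplier estimate for equality-constrained problems that depends on the primal point only. Their main theorem concerns a direction of criticality of a given multiplier, in which the constraints are 2-regular and have a second derivative outside the range of their Jacobian. In a conic neighborhood of this direction at the stationary point, the estimate stays away from the given multiplier, while its distance to the multiplier set is at most proportional to the primal error. We prove this theorem, under its original assumptions, by scaling one linear system and passing to the limit. The argument needs no auxiliary lemmas and also gives the directional limit of the estimate in closed form. We add short proofs of two companion results of the same authors.

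**Key words.** equality-constrained optimization, critical Lagrange multiplier, 2-regularity, multiplier estimate, stabilized sequential quadratic programming

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

When the constraints of an optimization problem are degenerate, the dual iterates of Newton-type methods often approach a critical Lagrange multiplier, and fast convergence is then lost [7]. Stabilized sequential quadratic programming (sSQP), due to Wright [9], converges superlinearly near noncritical multipliers of equality-constrained problems [6]. One would therefore like to keep the dual iterates away from the critical ones.

For this purpose, Fischer, Izmailov, and Scheck [4] replace the dual iterate by the multiplier $\widetilde\lambda(x)$ of an auxiliary quadratic program, developing an idea from [3]. The justification is their main result, [4, Theorem 3.4]. Its proof splits $\widetilde\lambda(x)$ into two summands and each summand into two orthogonal components. These are controlled by expanding the four blocks of $h'(x)(h'(x))^\top$, where $h$ is the constraint mapping, by a block elimination, and by blockwise bounds on the inverse matrix. Those bounds form [4, Lemma 3.3], whose proof is omitted there as a more technical variant of the Lyapunov–Schmidt argument for [4, Lemma 3.2]. We know of no other proof of the theorem. The technique has since been extended to inequality constraints in [10], a paper of which we have seen only the abstract.

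In this paper we neither split $\widetilde\lambda(x)$ nor estimate a nearly singular inverse. After a symmetric scaling, the linear system defining $\widetilde\lambda(x)$ converges to a positive definite system. Boundedness of the scaled solution gives the distance estimate, and one scalar product gives the separation from the critical multiplier. Only Taylor's formula and elementary linear algebra are used.

Dividing the degenerate part of a mapping by an extra power of the distance to the singular point is a classical device. It is closely related to blowing-up in bifurcation theory [2], and it underlies the theory of 2-regularity [1, 8]. Also close to our argument is [5, Proposition 2] by Gfrerer and Outrata. They characterize 2-regularity by a lower bound on the smallest singular value of $h'(x)$, and their proof uses dual vectors with the same two scales as in (3.7) below. Our contribution is to apply the scaling to both sides of the multiplier system and to observe that the whole theorem follows. No result of these works is needed in the proofs.

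Section 2 fixes the notation, and section 3 proves the main theorem. The next two sections are supplements. Section 4 gives a short proof of the convergence theorem for primal sSQP [4, Theorem 4.1], and section 5 obtains [4, Corollary 5.2] as a by-product of section 3. Section 6 concludes.

## 2. Problem setting and preliminaries

For $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$, the problem of interest is

$$\text{minimize}\ \ f(x)\quad\text{subject to}\quad h(x)=0. \tag{2.1}$$

Its Lagrangian is $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, with gradient $L_x$ and Hessian $L_{xx}$ with respect to $x$. Vector norms are Euclidean, and matrix norms are the induced ones. A point $\bar x$ is *stationary* if $h(\bar x)=0$ and the multiplier set $\Lambda(\bar x)=\{\lambda\mid L_x(\bar x,\lambda)=0\}$ is nonempty.

Fix a stationary point $\bar x$ at which $f$ and $h$ are twice differentiable, a multiplier $\bar\lambda\in\Lambda(\bar x)$, and a unit vector $\bar\xi\in\mathbb R^n$. Put

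$$A=h'(\bar x),\qquad W=L_{xx}(\bar x,\bar\lambda),\qquad t=\|x-\bar x\|,$$

and let $P$ be the orthogonal projector onto $(\operatorname{im}A)^\perp=\ker A^\top$. Thus

$$PA=0,\qquad A^\top P=0,\qquad \Lambda(\bar x)=\bar\lambda+\operatorname{im}P. \tag{2.2}$$

The multiplier $\bar\lambda$ is *critical in the direction* $\bar\xi$ if

$$A\bar\xi=0,\qquad W\bar\xi\in\operatorname{im}A^\top. \tag{2.3}$$

It is *noncritical* if no unit vector has this property. Next, set

$$B=A+Ph''(\bar x)[\bar\xi],\qquad q=\tfrac12Ph''(\bar x)[\bar\xi,\bar\xi].$$

The mapping $h$ is *2-regular at $\bar x$ in the direction* $\bar\xi$ if $\operatorname{rank}B=l$, that is, if $BB^\top$ is positive definite.

For $\varepsilon,\delta>0$, let

$$K_{\varepsilon,\delta}=\bigl\{x\in\mathbb R^n \bigm| 0<t\le\varepsilon,\ \|t^{-1}(x-\bar x)-\bar\xi\|\le\delta\bigr\}.$$

A *limit along* $\bar\xi$ is a limit as $t\to0+$ and $t^{-1}(x-\bar x)\to\bar\xi$ jointly. Explicitly, $\varphi(x)\to\bar\varphi$ along $\bar\xi$ means that every neighborhood of $\bar\varphi$ contains $\varphi(K_{\varepsilon,\delta})$ for some $\varepsilon,\delta>0$.

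Finally, twice differentiability at $\bar x$ gives the Taylor expansions

$$\begin{aligned}
h'(x)&=A+h''(\bar x)[x-\bar x]+o(t),\\
h(x)&=A(x-\bar x)+\tfrac12h''(\bar x)[x-\bar x,x-\bar x]+o(t^2),\\
L_x(x,\bar\lambda)&=W(x-\bar x)+o(t).
\end{aligned} \tag{2.4}$$

## 3. The adjusted dual iterate

The estimate $\widetilde\lambda(x)$ of [4] is the Lagrange multiplier of the problem of minimizing $\langle f'(x),\xi\rangle+\frac12\|\xi\|^2$ over $\xi$ subject to $h(x)+h'(x)\xi=0$. It is well-defined when $H(x)=h'(x)(h'(x))^\top$ is nonsingular, and is then given by

$$\widetilde\lambda(x)=(H(x))^{-1}\bigl(h(x)-h'(x)f'(x)\bigr). \tag{3.1}$$

Since $L_x(x,\bar\lambda)=f'(x)+(h'(x))^\top\bar\lambda$, this is equivalent to

$$H(x)\bigl(\widetilde\lambda(x)-\bar\lambda\bigr)=h(x)-h'(x)L_x(x,\bar\lambda). \tag{3.2}$$

### 3.1. Fully degenerate case

This case serves only to motivate the scaling. If $A=0$, then $P=I$, and criticality means $W\bar\xi=0$. Divide (3.2) by $t^2$. Along $\bar\xi$, the matrix tends to $BB^\top$ and the right-hand side tends to $q$. Under 2-regularity, $\widetilde\lambda(x)-\bar\lambda$ therefore tends to $(BB^\top)^{-1}q$, which is nonzero if $q\ne0$.

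For general $A$, only the part $Ph'(x)$ of the Jacobian vanishes at $\bar x$, so only this part should be divided by $t$.

### 3.2. General case

The following is [4, Theorem 3.4], supplemented by formula (3.5).

**Theorem 3.1.** *Suppose that $f$ and $h$ are twice differentiable at a stationary point $\bar x$ of (2.1), and that $\bar\lambda\in\Lambda(\bar x)$ is critical in the direction of a unit vector $\bar\xi$. Suppose also that $h$ is 2-regular at $\bar x$ in this direction, and that*

$$h''(\bar x)[\bar\xi,\bar\xi]\notin\operatorname{im}h'(\bar x). \tag{3.3}$$

*Then there are $\varepsilon,\delta,\gamma,M>0$ such that, for every $x\in K_{\varepsilon,\delta}$, the estimate $\widetilde\lambda(x)$ is well-defined and*

$$\|\widetilde\lambda(x)-\bar\lambda\|\ge\gamma,\qquad \operatorname{dist}\bigl(\widetilde\lambda(x),\Lambda(\bar x)\bigr)\le M\|x-\bar x\|. \tag{3.4}$$

*Moreover,*

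$$\widetilde\lambda(x)-\bar\lambda\ \to\ d:=P(BB^\top)^{-1}q\quad\text{along }\bar\xi. \tag{3.5}$$

*Proof.* All limits are taken along $\bar\xi$. Introduce the symmetric positive definite matrix $S=I+t^{-1}P$ and the scaled Jacobian $J=Sh'(x)$. By (2.4) and $PA=0$,

$$J\to B,\qquad t^{-1}Sh(x)\to A\bar\xi+q,\qquad t^{-1}L_x(x,\bar\lambda)\to W\bar\xi. \tag{3.6}$$

In particular, $SH(x)S=JJ^\top$ tends to the positive definite matrix $BB^\top$. Hence $H(x)$ is nonsingular on some $K_{\varepsilon,\delta}$. There we define $\mu=\mu(x)$ by

$$\widetilde\lambda(x)-\bar\lambda=tS\mu=P\mu+t\mu. \tag{3.7}$$

Multiplying (3.2) by $t^{-1}S$ gives $JJ^\top\mu=t^{-1}Sh(x)-t^{-1}JL_x(x,\bar\lambda)$. By (3.6) and the continuity of matrix inversion,

$$\mu\to\bar\mu:=(BB^\top)^{-1}\bigl(A\bar\xi+q-BW\bar\xi\bigr). \tag{3.8}$$

After reducing $\varepsilon$ and $\delta$, we thus have $\|\mu\|\le M:=\|\bar\mu\|+1$ on $K_{\varepsilon,\delta}$. Since $\bar\lambda+P\mu\in\Lambda(\bar x)$, equation (3.7) yields

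$$\operatorname{dist}\bigl(\widetilde\lambda(x),\Lambda(\bar x)\bigr)\le t\|\mu\|\le Mt. \tag{3.9}$$

Now we use criticality: $A\bar\xi=0$ and $W\bar\xi=A^\top\eta$ for some $\eta$. As $A^\top P=0$, we may replace $\eta$ by $(I-P)\eta$ and so assume $P\eta=0$. Then $W\bar\xi=A^\top\eta=B^\top\eta$, and (3.8) becomes $\bar\mu=(BB^\top)^{-1}q-\eta$. By (3.7), $\widetilde\lambda(x)-\bar\lambda\to P\bar\mu=d$, which is (3.5).

Finally, $Pq=q$, and (3.3) says that $q\ne0$. Therefore

$$\langle d,q\rangle=\langle(BB^\top)^{-1}q,q\rangle>0. \tag{3.10}$$

So $d\ne0$, and the first inequality in (3.4) holds with $\gamma=\|d\|/2$ after a last reduction of $\varepsilon$ and $\delta$. ∎

*Remark 3.2.* Formula (3.5) was derived without (3.3). If (3.3) fails, then $q=0$, and $\widetilde\lambda(x)\to\bar\lambda$ along $\bar\xi$. Under the other assumptions of the theorem, (3.3) is thus necessary as well as sufficient for separation from $\bar\lambda$ on some $K_{\varepsilon,\delta}$. A particular instance of this failure appears in [4, Example 3.1].

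*Example 3.3.* Take $n=l=1$ and $f(x)=h(x)=x^2$, as in [4, section 6], with $\bar x=0$, $\bar\lambda=-1$, and $\bar\xi=1$. Here $P=1$, $B=2$, and $q=1$, so $d=1/4$. Indeed, (3.1) gives $\widetilde\lambda(x)=-3/4$ for all $x\ne0$.

## 4. The primal stabilized SQP method

This section is independent of section 3. Let $\lambda(\cdot):\mathbb R^n\to\mathbb R^l$ be an arbitrary multiplier estimate. At the current iterate $x$, the primal sSQP method sets

$$\lambda=\lambda(x),\qquad \sigma=\|(L_x(x,\lambda),h(x))\|.$$

It stops if $\sigma=0$. Otherwise it moves to $x+\xi$, where

$$N\begin{pmatrix}\xi\\ \eta\end{pmatrix}=-\begin{pmatrix}L_x(x,\lambda)\\ h(x)\end{pmatrix},\qquad N=\begin{pmatrix}L_{xx}(x,\lambda)&(h'(x))^\top\\ h'(x)&-\sigma I\end{pmatrix}. \tag{4.1}$$

Eliminating $\eta$ gives the form used in [4, Algorithm 4.1]. We keep $\eta$ and work with the full matrix, in the spirit of the analysis of Izmailov and Solodov [6]. This gives a short proof of [4, Theorem 4.1], which reads as follows.

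**Theorem 4.1.** *Suppose that $f$ and $h$ are twice differentiable near a stationary point $\bar x$ of (2.1), with $f''(x)-f''(\bar x)=O(t)$ and $h''(x)-h''(\bar x)=O(t)$. Suppose that there are a compact set $C\subset\Lambda(\bar x)$ of noncritical multipliers and a constant $\kappa$ such that each $x$ in a neighborhood of $\bar x$ admits $\pi(x)\in C$ with $\|\lambda(x)-\pi(x)\|\le\kappa t$. Then the method, started close enough to $\bar x$, is well-defined and either stops at $\bar x$ after finitely many steps or converges to $\bar x$ quadratically.*

*Proof.* Write $W_p=L_{xx}(\bar x,p)$ and $Q=I-P$. There is $c>0$ such that

$$\|e\|+\|Q\nu\|\le c\bigl(\|W_pe+A^\top\nu\|+\|Ae\|\bigr)\quad\text{for all } p\in C,\ e\in\mathbb R^n,\ \nu\in\mathbb R^l. \tag{4.2}$$

Indeed, since $A^\top\nu=A^\top Q\nu$, it suffices to consider $\nu\in\operatorname{im}A$. If the right-hand side vanishes, then $e=0$ by noncriticality, and so $\nu\in\operatorname{im}A\cap\ker A^\top=\{0\}$. Homogeneity and the compactness of $C$ and of the unit sphere now give (4.2).

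Abbreviate $\pi=\pi(x)$. Below, the constants in $O(\cdot)$ are uniform for $x$ near $\bar x$. The assumptions and the mean value inequality give

$$\begin{aligned}
h'(x)&=A+O(t), & h(x)&=A(x-\bar x)+O(t^2),\\
L_{xx}(x,\lambda)&=W_\pi+O(t),\quad & L_x(x,\lambda)&=W_\pi(x-\bar x)+A^\top(\lambda-\pi)+O(t^2).
\end{aligned} \tag{4.3}$$

Thus $\sigma=O(t)$. Conversely, (4.2) with $(p,e,\nu)=(\pi,x-\bar x,\lambda-\pi)$ gives $t\le2c\sigma+O(t^2)$, so $t=O(\sigma)$. Near $\bar x$, the method therefore stops exactly when $x=\bar x$.

Let $x\ne\bar x$. For arbitrary $(e,\nu)$, put

$$(a,b)=N(e,\nu),\qquad r=\|a\|+\|b\|,\qquad s=\|e\|+\|Q\nu\|.$$

Applying $P$ to $h'(x)e-\sigma\nu=b$ gives $\sigma\|P\nu\|\le\|b\|+O(t)\|e\|$. Since $t=O(\sigma)$, it follows that

$$t\|\nu\|\le t\|P\nu\|+ts=O(r+ts).$$

Then (4.2), (4.3), and $\sigma=O(t)$ yield

$$s\le cr+O(t)(\|e\|+\|\nu\|)=O(r+ts).$$

Hence $s=O(r)$ for small $t$. In particular, $r=0$ forces $e=0$ and then $\sigma\nu=0$, so $N$ is nonsingular.

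Now let $(\xi,\eta)$ solve (4.1), and take $e=x+\xi-\bar x$ and $\nu=\lambda+\eta-\pi$. By (4.3),

$$\begin{aligned}
a&=L_{xx}(x,\lambda)(x-\bar x)+(h'(x))^\top(\lambda-\pi)-L_x(x,\lambda)=O(t^2),\\
b&=h'(x)(x-\bar x)-\sigma(\lambda-\pi)-h(x)=O(t^2).
\end{aligned}$$

Therefore $\|x+\xi-\bar x\|\le s=O(t^2)$. In a small enough ball around $\bar x$, each step at least halves the error, so the iterates remain in this ball and the assertion follows. ∎

As already noted in [4], Theorem 3.1 does not by itself verify the assumptions of Theorem 4.1 for $\lambda(\cdot)=\widetilde\lambda(\cdot)$. It concerns one critical multiplier, and $K_{\varepsilon,\delta}$ need not be a full neighborhood of $\bar x$.

## 5. When criticality is not assumed

In [4, Corollary 5.2], the distance estimate is extended to arbitrary directions of 2-regularity by a separate argument, based on an error bound for linearly constrained problems. Here it is already contained in section 3.

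**Corollary 5.1.** *Suppose that $f$ and $h$ are twice differentiable at a stationary point $\bar x$ of (2.1), and that $h$ is 2-regular at $\bar x$ in the direction of a unit vector $\bar\xi$. Then, on some $K_{\varepsilon,\delta}$, the estimate $\widetilde\lambda(\cdot)$ is well-defined and bounded, and $\operatorname{dist}(\widetilde\lambda(x),\Lambda(\bar x))=O(\|x-\bar x\|)$. Moreover, $\widetilde\lambda(x)$ converges along $\bar\xi$ to an element of $\Lambda(\bar x)$.*

*Proof.* Choose any $\bar\lambda\in\Lambda(\bar x)$. Up to and including (3.9), the proof of Theorem 3.1 uses neither (2.3) nor (3.3). All assertions follow from (3.7)–(3.9), the limit being $\bar\lambda+P\bar\mu$. ∎

## 6. Conclusions

Along a direction of 2-regularity, scaling by $I+P/\|x-\bar x\|$ removes the singularity from the system defining the adjusted dual iterate. This proves the main theorem of [4] under its original assumptions. In a direction of criticality, it also identifies the limiting displacement from the critical multiplier as $P(BB^\top)^{-1}q$, a vector determined by the constraints and the direction alone. The displaced multiplier may itself be critical, as [4, Example 3.1] shows, and formula (3.5) allows this to be checked from the derivatives at $\bar x$.
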